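\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\z{\mathbf{z}}
\def\x{\mathbf{x}}
\def\p{\mathbf{p}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Fully Distributed GNE Algorithms for $P$-Games\\ without Monotonicity or Multiplier Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents coupled by shared linear equality constraints can reach a Generalized Nash Equilibrium (GNE) while exchanging only their decisions. Yin, Hong and Elia proved this for strongly monotone games. We propose a continuous-time algorithm with the same information exchange that does not need monotonicity. It converges whenever the pseudo-gradient is a uniform $P$-function along the directions in which agents can deviate unilaterally, and it uses no constant of the game. Every GNE is reachable and stable. If the limit has Lagrange multipliers, convergence is exponential and the gains stay bounded. A regularized version covers $P_0$-games with compact local sets. We also show that the $P_0$ property is necessary and sufficient for locally uniform convergence, with every GNE reachable, under all polytopic local constraints and linear cost terms. Two multi-robot problems on which the earlier dynamics is unstable illustrate the results.
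\end{abstract}

\section{Introduction}
Nash equilibrium is the basic solution concept for agents with separate objectives. When the agents also share resources or tasks, the options of each one depend on the choices of the others. The resulting model is the Generalized Nash Equilibrium Problem (GNEP), which goes back to \cite{debreu,rosen} and is surveyed in \cite{fk-survey}.

Centralized theory reaches well beyond monotone problems. On a product of convex sets, a continuous pseudo-gradient that is a uniform $P$-function has exactly one equilibrium, and centralized methods are available for $P$- and $P_0$-functions \cite{fp,fk-reg}. The $P$ property asks only that, between any two profiles, \emph{one} agent sees its gradient change in the direction of its own move. Monotonicity asks this of the sum over all agents.

Distributed theory is narrower. Methods that exchange multipliers compute a variational GNE (v-GNE) of a strongly monotone game \cite{yi-pavel,bianchi}, and recent v-GNE methods allow mere monotonicity \cite{tatarenko}. Without shared constraints, convergence is also known for certain hypomonotone games \cite{gadjov}, and for the subclasses of $P$-games that satisfy the diagonal dominance condition $P_\Upsilon$ or have special network structure \cite{scutari,parise}. The closest work is that of Yin, Hong and Elia \cite{yhe} (see also \cite{thesis}). Their Theorem~1 states that primal--dual dynamics with private multipliers has a globally stable equilibrium set and converges to a GNE. It assumes linear equality coupling, strong monotonicity and the Linear Independence Constraint Qualification (LICQ). The follow-up \cite{iss} gives a conditional result for shared inequalities, again in strongly monotone games.

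In this paper, we keep the problem and the information pattern of \cite{yhe} and determine how far monotonicity can be relaxed. Our contributions are:
\begin{enumerate}
\item We prove convergence to a GNE in every uniform $P$-game, without LICQ (Theorem~\ref{thm:main}). Under the hypotheses of \cite{yhe} the rate is exponential. We know of no earlier decision-only dynamics for this whole class, even without shared constraints.
\item We extend the method to $P_0$-games, which include all monotone games (Theorem~\ref{thm:p0}). We then show that no larger class admits a guarantee of the same kind (Theorem~\ref{thm:sharp}).
\item We show that a change of algorithm is needed: the dynamics of \cite{yhe} is unstable on an instance of their own placement problem.
\end{enumerate}

The design uses three known ideas. GNEs are parametrized by resource shares, as in \cite{ntf}. Each agent measures its error by a version of Fukushima's regularized gap function \cite{fukushima}. The error is confined by the adaptive gain of funnel control \cite{irs,br}, with a funnel that shrinks to zero as in \cite{lee-trenn}. Funnel control usually assumes a sign-definite gain matrix \cite{funnel-survey}. Our main step, Lemma~\ref{lem:gain}, shows that the nonlinear $P$ property suffices. Its induction is inspired by the analysis of oblique reflection in an orthant \cite{bek,dai-williams}.

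\section{Preliminaries}
\subsection{Notations}
For a closed convex set $D$, we write $P_D$ for the Euclidean projection and $N_D$ for the normal cone. The vector $|a|\odot a$ has components $|a^i|a^i$. The symbols $C$ and $c_0$ denote positive constants that do not depend on time and may change from line to line. Differential relations hold almost everywhere.

\subsection{Generalized Nash Equilibrium Problems (GNEPs)}
There are $N$ agents. Agent $v$ chooses $z_v\in\R^{n_v}$, and $\z\in\R^n$ is the joint decision. The shared constraint is
\[
g(\z)=A\z-\mathbf c=\sum_v A_vz_v-\mathbf c=\mathbf 0 .
\]
Agent $v$ knows only the rows $g_v$ of $g$ in which $A_v$ is nonzero, and it solves
\[
\min_{z_v}\ f_v(z_v,\z_{-v})\quad\text{subject to}\quad z_v\in Z_v,\quad g_v(z_v,\z_{-v})=\mathbf 0 .
\]
A GNE is a profile that solves all $N$ problems at once. The graphs $\mathcal G_f$ and $\mathcal G_g$ record which decisions enter $f_v$ and $g_v$. Put
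\[
Z=\prod_v Z_v,\qquad K=\{\z\in Z: g(\z)=\mathbf 0\},\qquad U_v=\ker A_v,\qquad U=\prod_v U_v .
\]
Feasible unilateral moves of agent $v$ lie in $U_v$. We call $\z+U$ a \emph{fiber}. On a fiber, every share $A_vz_v$ is constant.

\begin{assumption}\label{ass:std}
Each $Z_v$ is closed and convex, and each $f_v$ is convex and differentiable in $z_v$. The pseudo-gradient $F=(\nabla_{z_v}f_v)_{v}$ is locally Lipschitz on $\R^n$.
\end{assumption}

A point $\z^\star\in K$ is then a GNE if and only if
\begin{equation}\label{eq:gne}
\ip{F_v(\z^\star)}{b-z_v^\star}\ge0\qquad\text{for all $v$ and all } b\in Z_v\cap(z_v^\star+U_v).
\end{equation}
It is a \emph{KKT point} if there are $\nu_v\in N_{Z_v}(z_v^\star)$ with $F_v(\z^\star)+\nu_v\perp U_v$, that is, $F_v(\z^\star)+\nu_v+A_v^\top\lambda_v=\mathbf 0$ for some $\lambda_v$. Every KKT point is a GNE. The converse holds when $Z$ is polyhedral, and it is part of the assumptions of \cite{yhe}.

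\begin{assumption}\label{ass:cq}
Some $\bar\z\in K$ has $\bar z_v$ in the relative interior of $Z_v$ for every non-polyhedral $Z_v$.
\end{assumption}

LICQ at one feasible point yields a direction that preserves the equalities and strictly decreases all active inequalities, so it implies Assumption~\ref{ass:cq}. By \cite[Cor.~3]{bbl}, Assumption~\ref{ass:cq} gives, on each bounded subset of $Z$, the error bound
\begin{equation}\label{eq:eb}
\dist(\x,K)\le C\|g(\x)\| .
\end{equation}

\subsection{$P$-Games}
\begin{definition}
For pairs with $\z'-\z\in U$, let $s_v=\ip{F_v(\z')-F_v(\z)}{z_v'-z_v}$. The game is a \emph{uniform $P$-game} if there is $\delta\in(0,1]$ such that all these pairs satisfy
\begin{equation}\label{eq:P}
\max_v s_v\ge\delta\|\z'-\z\|^2 .
\end{equation}
An agent attaining the maximum is a \emph{witness}. The game is a \emph{$P_0$-game} if every such pair with $\z'\ne\z$ has an agent with $z_v'\ne z_v$ and $s_v\ge0$. It is \emph{monotone on fibers} if always $\sum_v s_v\ge0$.
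\end{definition}

These are the usual block notions \cite{fp,parise}, imposed only within fibers.

\begin{assumption}\label{ass:P}
The game is a uniform $P$-game.
\end{assumption}

If $\sum_v r_vs_v\ge\delta'\|\z'-\z\|^2$ for some weights $r_v>0$, then \eqref{eq:P} holds with $\delta=\min\{1,\delta'/\sum_v r_v\}$. So Assumption~\ref{ass:P} covers strongly monotone games and their weighted versions in the sense of Rosen \cite{rosen}. It also covers $P_\Upsilon$ games \cite{scutari}. Section~\ref{sec:robots} gives a uniform $P$-game outside all these classes. Under Assumption~\ref{ass:P} a fiber contains at most one GNE, since for two of them \eqref{eq:gne} gives $s_v\le0$ for all $v$.

\subsection{Projected Dynamical System (PDS)}
Let $\Pi_D(x,a)$ be the projection of $a$ on the tangent cone of $D$ at $x$. Let $\Phi$ be convex and $C^1$. By \cite[Thm.~3.1]{brezis}, the system $\dot x=\Pi_D(x,-\nabla\Phi(x))$ has a unique Lipschitz solution on $[0,\infty)$ from each point of $D$. It satisfies $\|\dot x\|\le\|\nabla\Phi(x)\|$ and $-\nabla\Phi(x)-\dot x\in N_D(x)$. The distance between two solutions is nonincreasing.

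\section{Proposed Fully Distributed Algorithm}
Besides its decision $z_v$, agent $v$ stores a private point $x_v\in Z_v$, which carries its share, and a private tolerance $\theta_v>0$. Define
\[
F^t(\z)=F(\z)+\kappa(t)(\z-\z(0)),\qquad \phi_v=F_v^t(\z),\qquad \psi_v(b)=\frac{\dist(b,Z_v)^2}{2\theta_v^2}.
\]
We take $\kappa\equiv0$ in Theorem~\ref{thm:main} and $\kappa(t)=1/(1+t)$ in Theorem~\ref{thm:p0}. The lemmas hold for both choices. The \emph{gap} of agent $v$ is
\begin{equation}\label{eq:gap}
G_v=\max_{d\in U_v}\Big\{\psi_v(z_v)-\psi_v(z_v+d)-\ip{\phi_v}{d}-\tfrac12\|d\|^2\Big\},
\end{equation}
and $d_v$ is the unique maximizer. If $Z_v=\R^{n_v}$, then $d_v=-P_{U_v}\phi_v$ and $G_v=\frac12\|d_v\|^2$.

\begin{algorithm}[h]
\caption{Continuous-Time Dynamics of Agent $v$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $z_v(0)=x_v(0)\in Z_v$, and $\theta_v(0)>0$ with $G_v(0)<\theta_v(0)$.
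\STATE $\dot\theta_v=-\theta_v$.
\STATE $\dot x_v=\Pi_{Z_v}\big(x_v,\,-\theta_v^{-2}A_v^\top(|g(\z)|\odot g(\z))\big)$.
\STATE $\dot z_v=\dot x_v+\alpha_vd_v$, where $\alpha_v=\theta_v/(\theta_v-G_v)$.
\end{algorithmic}
\end{algorithm}

Line~3 moves the shares toward feasibility. In line~4 the agent improves its cost within its share, and it speeds up as its gap approaches its tolerance. Any $\theta_v(0)>\frac12\|F_v(\z(0))\|^2$ is admissible, so initialization is local. Line~3 involves only the rows $g_v$. Hence only decisions are exchanged, over $\mathcal G_f\cup\mathcal G_g$, exactly as in \cite{yhe}. By a \emph{trajectory} we mean a solution along which $G_v<\theta_v$ for all $v$.

\subsection{Convergence Analysis}
Since $d_v\in U_v$, we have $\z-\x\in U$ and therefore $g(\z)=g(\x)$. So $\x$ evolves independently of the costs.

\begin{lemma}\label{lem:share}
Under Assumptions~\ref{ass:std} and~\ref{ass:cq}, $\x(t)\in Z$ is uniquely defined for all $t\ge0$, and there is $\x^\infty\in K$ with
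\[
\|\x(t)-\x^\infty\|+\|\dot\x(t)\|\le Ce^{-2t}.
\]
For every $\bar\x\in K$, we have $\|\x(t)-\bar\x\|\le B\|\x(0)-\bar\x\|$, where $B=\max_v\theta_v(0)/\min_v\theta_v(0)$.
\end{lemma}
\begin{proof}
Use the norm $\|\x\|_*^2=\sum_v\theta_v(0)^2\|x_v\|^2$ and the time $(e^{2t}-1)/2$. Then line~3 is the PDS on $Z$ of the convex function $\Phi=\frac13\sum_i|g^i|^3$. For $\bar\x\in K$,
\[
\frac{d}{dt}\,\tfrac12\|\x-\bar\x\|_*^2\le-e^{2t}\sum_i|g^i(\x)|^3\le 0 .
\]
This proves the last claim and shows that $\x$ is bounded.

Let $r$ be the $\|\cdot\|_*$-distance from $\x$ to $K$. Taking $\bar\x$ to be the nearest point and using \eqref{eq:eb} gives $r\dot r\le-c_0e^{2t}r^3$. Hence $r\le Ce^{-2t}$. The distance to that nearest point does not increase later, so $\|\x(t')-\x(t)\|_*\le2r(t)$ for $t'\ge t$. Thus $\x$ converges to a point of $K$ at the stated rate. Finally, $\|\dot\x\|\le Ce^{2t}\|g(\x)\|^2\le Ce^{-2t}$.
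\end{proof}

For the gap, write $w_v=z_v+d_v$, $\mu_v=\nabla\psi_v(w_v)$ and $q_v=G_v-\frac12\|d_v\|^2$.

\begin{lemma}\label{lem:gap}
As functions of $(z_v,\phi_v,\theta_v)$, $d_v$ is locally Lipschitz and $G_v$ is $C^1$. Moreover $q_v\ge0$, and along a trajectory
\begin{equation}\label{eq:Gdot}
\dot G_v\le-\ip{\dot\phi_v}{d_v}-\alpha_vq_v+\ip{\nabla\psi_v(z_v)-\mu_v}{\dot x_v}+2\psi_v(z_v).
\end{equation}
For all $b\in z_v+U_v$, $\tau\in(0,1]$ and $\zeta\in\{z_v,w_v\}$, a trajectory also satisfies
\begin{equation}\label{eq:key}
\psi_v(\zeta)+\ip{\phi_v}{\zeta-b}\le\psi_v(b)+\frac{\theta_v}{\tau}+\frac\tau2\|z_v-b\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
The optimality condition for \eqref{eq:gap} is
\begin{equation}\label{eq:opt}
\phi_v+\mu_v+d_v\perp U_v .
\end{equation}
Its left side is strongly monotone in $d_v$ and locally Lipschitz in the parameters. So $d_v$ is locally Lipschitz, and $G_v$ is $C^1$ by Danskin's theorem. By \eqref{eq:opt}, $q_v=\psi_v(z_v)-\psi_v(w_v)+\ip{\mu_v}{d_v}$. Convexity of $\psi_v$ then gives
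\[
0\le q_v\le\ip{\mu_v-\nabla\psi_v(z_v)}{d_v}.
\]
Danskin's formula and $\dot\theta_v=-\theta_v$ give
\[
\dot G_v=-\ip{\dot\phi_v}{d_v}+\ip{\nabla\psi_v(z_v)-\mu_v}{\dot x_v+\alpha_vd_v}+2\psi_v(z_v)-2\psi_v(w_v),
\]
and \eqref{eq:Gdot} follows.

For $\zeta=z_v$, insert $d=\tau(b-z_v)$ in \eqref{eq:gap}, use convexity and $G_v<\theta_v$, and divide by $\tau$. This is \eqref{eq:key}. The case $\zeta=w_v$ follows because $G_v\ge0$ implies $\psi_v(w_v)+\ip{\phi_v}{d_v}\le\psi_v(z_v)$.
\end{proof}

By Lemmas~\ref{lem:share} and~\ref{lem:gap}, $\z-\x$ solves an ordinary differential equation in $U$. Its right side is locally Lipschitz on the open set where all $G_v<\theta_v$. So there is a unique maximal trajectory. The next lemma shows that it stays away from the boundary of this set. The reason is that agents near their tolerances move much faster than the others, and \eqref{eq:P} then forces one of them to gain margin.

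\begin{lemma}\label{lem:gain}
Let Assumptions~\ref{ass:std} and~\ref{ass:cq} hold. Consider a trajectory on $[0,T)$, where $T<\infty$ or $\kappa\equiv0$. Suppose that:
\begin{enumerate}
\item[(i)] $\z$ is bounded;
\item[(ii)] $\psi_v(z_v)+\psi_v(w_v)\le Ce^{-t}$ for all $v$;
\item[(iii)] on each bounded set, the maps $F^t$, $t<T$, satisfy \eqref{eq:P} with a common $\delta>0$.
\end{enumerate}
Then all gains $\alpha_v$ are bounded on $[0,T)$.
\end{lemma}
\begin{proof}
Put $\sigma=e^{-t/2}$, $\Lambda=\sum_v\alpha_v\ge1$ and $\xi_v=1/\alpha_v$. Thus $\theta_v=\theta_v(0)\sigma^2$ and $\theta_v\xi_v=\theta_v-G_v$.

\emph{Step 1: speed bounds.} We have $\|d_v\|^2\le2G_v\le C\sigma^2$, $\|\dot\x\|\le C\sigma^4$ and $|\dot\kappa|\le C\sigma$. With (i), this gives
\begin{equation}\label{eq:speed}
\|\dot\z\|+\|\dot\phi\|\le C\sigma\Lambda .
\end{equation}
Since $\|\nabla\psi_v\|=\sqrt{2\psi_v}/\theta_v$, (ii) bounds $\|\nabla\psi_v(z_v)\|$ and $\|\mu_v\|$ by $C/\sigma$. So \eqref{eq:Gdot} yields
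\begin{equation}\label{eq:margin}
\frac{d}{dt}(\theta_v\xi_v)\ge\ip{\dot\phi_v}{d_v}+\alpha_vq_v-C\sigma^2 .
\end{equation}
In particular, $\dot\xi_v\ge-C_0\Lambda$ for some constant $C_0$.

To bound $\dot d_v$, let $k_v=\alpha_vd_v+\dot d_v\in U_v$, so that $\dot w_v=\dot x_v+k_v$. The vector $\mu_v$ is normal to $Z_v$ at $P_{Z_v}w_v=w_v-\theta_v^2\mu_v$. Monotonicity of the normal cone gives $\ip{\dot\mu_v}{\dot w_v-\theta_v^2\dot\mu_v+2\theta_v^2\mu_v}\ge0$. Completing the square,
\[
\ip{\dot\mu_v}{k_v}\ge-\frac{\|\dot x_v+2\theta_v^2\mu_v\|^2}{4\theta_v^2}\ge-C\sigma^2 .
\]
Differentiate \eqref{eq:opt} and pair the result with $k_v$:
\[
\|k_v\|^2=\ip{\alpha_vd_v-\dot\phi_v}{k_v}-\ip{\dot\mu_v}{k_v}\le C\sigma\Lambda\|k_v\|+C\sigma^2 .
\]
Therefore
\begin{equation}\label{eq:ddot}
\|\dot d_v\|\le C\sigma\Lambda .
\end{equation}

\emph{Step 2: induction.} We show, for $j=N+1,N,\dots,1$, that there is $\beta_j>0$ such that at no time do $j$ agents have $\xi_v\le\beta_j$. The case $j=N+1$ is vacuous, and the case $j=1$ is the lemma.

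Assume the claim for $j+1$. Fix $\ell\in(0,1)$ with
\[
(C_0+1)\ell<\min\{\beta_{j+1},\ \tfrac12,\ \min_v\xi_v(0)\}.
\]
Suppose that a set $S$ of $j$ agents has $\xi_v(t_1)\le\ell^2$ at some time $t_1$. We derive a contradiction for small $\ell$, so that $\beta_j=\ell^2$ works. The constants below may depend on $\beta_{j+1}$, but not on $\ell$, $t_1$ or $S$.

If $v\in S$, $t\le t_1$ and $\int_t^{t_1}\Lambda\le\ell$, then $\xi_v(t)\le(C_0+1)\ell$. This excludes $t=0$. Hence there is an interval $I=[t_0,t_1]$ with $\int_I\Lambda=\ell$. On $I$ the agents of $S$ have $\xi_v<\beta_{j+1}$. By the induction hypothesis, all other agents have $\alpha_u<1/\beta_{j+1}$ there. Also $\Lambda\ge1/((C_0+1)\ell)$ on $I$. With $a_v=\int_I\alpha_v$, we obtain
\begin{equation}\label{eq:window}
|I|\le (C_0+1)\ell^2,\qquad \sum_va_v=\ell,\qquad a_u\le C\ell^2\quad(u\notin S).
\end{equation}

\emph{Step 3: the $P$ property on $I$.} From here on $\sigma$ means $\sigma(t_0)$; on $I$, $\sigma(t)$ is within a constant factor of it. Let $\bar d_v=d_v(t_0)$ and
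\[
\p=(a_v\bar d_v)_v\in U,\qquad H=F^{t_0}(\z(t_0)+\p)-F^{t_0}(\z(t_0)).
\]
Then $\|H\|\le C\|\p\|\le C\sigma\ell$. By \eqref{eq:ddot}, $\|d_v-\bar d_v\|\le C\sigma\ell$ on $I$. Integrating line~4 and using \eqref{eq:window},
\[
\z(t_1)-\z(t_0)=\p+O(\sigma\ell^2),\qquad\text{hence}\qquad \phi(t_1)-\phi(t_0)=H+O(\sigma\ell^2).
\]
With \eqref{eq:speed}, it follows that $\int_I\ip{\dot\phi_v}{d_v}=\ip{H_v}{\bar d_v}+O(\sigma^2\ell^2)$. For $v\in S$, the increase of $\theta_v\xi_v$ over $I$ is at most $\theta_v(t_1)\ell^2$. Integrating \eqref{eq:margin} therefore gives
\begin{equation}\label{eq:S}
\ip{H_v}{\bar d_v}+\int_I\alpha_vq_v\le C\sigma^2\ell^2\qquad(v\in S).
\end{equation}
Drop the nonnegative integral and multiply by $a_v\le\ell$. This gives $\ip{H_v}{p_v}\le C\sigma^2\ell^3$ for $v\in S$. The same bound holds for $u\notin S$, because $\|p_u\|\le C\sigma\ell^2$. By (iii),
\[
\|\p\|\le C\sigma\ell^{3/2},\qquad\text{hence}\qquad\|H\|\le C\sigma\ell^{3/2}.
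\]

Choose $v$ with $a_v\ge\ell/N$. For small $\ell$, \eqref{eq:window} forces $v\in S$. Then $\|\bar d_v\|=\|p_v\|/a_v\le C\sigma\ell^{1/2}$, so $\|d_v\|\le C\sigma\ell^{1/2}$ throughout $I$. On the other hand, $G_v=\theta_v(1-\xi_v)\ge\theta_v/2$ on $I$. Thus $q_v\ge c_0\sigma^2$ on $I$ for small $\ell$. Since $|\ip{H_v}{\bar d_v}|\le C\sigma^2\ell^2$, inequality \eqref{eq:S} gives $c_0\ell/N\le C\ell^2$. This is false for small $\ell$.
\end{proof}

\begin{lemma}\label{lem:cluster}
Let Assumptions~\ref{ass:std} and~\ref{ass:cq} hold. Suppose that the maximal trajectory has bounded $\z$ and that (iii) holds for every finite $T$. Then the trajectory exists for all $t\ge0$, and every cluster point of $\z(t)$ is a GNE in $\x^\infty+U$.
\end{lemma}
\begin{proof}
Suppose that the maximal interval is $[0,T)$ with $T<\infty$. Then (ii) holds, because $z_v$ and $w_v$ are bounded and $\theta_v$ is bounded below. By Lemma~\ref{lem:gain}, the trajectory stays in a compact part of the set where all $G_v<\theta_v$. It therefore extends past $T$, a contradiction.

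Inequality \eqref{eq:key} with $b=x_v$ and $\tau=1$ shows that $\psi_v(z_v)$ is bounded. Hence $\dist(z_v,Z_v)\to0$, and any cluster point $\z^\star$ lies in $Z\cap(\x^\infty+U)\subseteq K$. Let $b\in Z_v\cap(z_v^\star+U_v)$. The point $b+x_v-x_v^\infty$ lies in $z_v+U_v$, and by Lemma~\ref{lem:share} its penalty $\psi_v$ is $O(e^{-2t})$. Use this point in \eqref{eq:key} and pass to the limit:
\[
\ip{F_v(\z^\star)}{z_v^\star-b}\le\tfrac\tau2\|z_v^\star-b\|^2 .
\]
Letting $\tau\to0$ gives \eqref{eq:gne}.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:std}--\ref{ass:P} hold, and let $\kappa\equiv0$.
\begin{enumerate}
\item[(a)] Every trajectory of Algorithm~\ref{alg} exists for all $t\ge0$, and $\z(t)$ converges to a GNE $\z^\star$. If $\z(0)$ is a GNE, then $\z^\star=\z(0)$, so every GNE is reached.
\item[(b)] If $\z^\star$ is a KKT point, then all gains $\alpha_v$ are bounded and
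\[
\|\z(t)-\z^\star\|+\|\dot\z(t)\|\le Ce^{-t/2}.
\]
\item[(c)] Every GNE $\z^\circ$ is stable in the following sense. Given $\varepsilon>0$ and $B\ge1$, there is $\eta>0$ such that every trajectory with $\|\z(0)-\z^\circ\|\le\eta$ and $\max_v\theta_v(0)\le\min\{\eta,\,B\min_v\theta_v(0)\}$ satisfies $\|\z(t)-\z^\circ\|\le\varepsilon$ for all $t\ge0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $v$ be a witness for the pair $(\x,\z)$. Apply \eqref{eq:key} with $b=x_v$, $\zeta=z_v$ and $\tau=\delta$. Since $\psi_v(x_v)=0$,
\begin{equation}\label{eq:bdd}
\tfrac\delta2\|\z-\x\|^2\le\|F(\x)\|\,\|\z-\x\|+\max_u\theta_u/\delta .
\end{equation}
So $\z$ is bounded and Lemma~\ref{lem:cluster} applies. The fiber $\x^\infty+U$ contains at most one GNE, so $\z(t)$ converges. If $\z(0)$ is a GNE, then $\x\equiv\z(0)$ and the limit is $\z(0)$.

(b) Let $\nu_v$ be the normal vectors at $\z^\star$, and put $\tilde\z=\z^\star+\x-\x^\infty\in\z+U$. For $\zeta\in\{z_v,w_v\}$ we have $\zeta-\tilde z_v\in U_v$. Hence
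\begin{align*}
-\ip{F_v(\z^\star)}{\zeta-\tilde z_v}=\ip{\nu_v}{\zeta-\tilde z_v}
&\le\|\nu_v\|\big(\dist(\zeta,Z_v)+\|\x-\x^\infty\|\big)\\
&\le\tfrac12\psi_v(\zeta)+Ce^{-2t},
\end{align*}
where the last step uses Young's inequality and Lemma~\ref{lem:share}. Both $\psi_v(\tilde z_v)$ and $\|F(\tilde\z)-F(\z^\star)\|$ are $O(e^{-2t})$, and $\zeta-\tilde z_v$ is bounded. So \eqref{eq:key} with $b=\tilde z_v$ gives
\begin{equation}\label{eq:rate}
\tfrac12\psi_v(\zeta)+\ip{F_v(\z)-F_v(\tilde\z)}{\zeta-\tilde z_v}\le\frac{Ce^{-t}}{\tau}+\frac\tau2\|\z-\tilde\z\|^2 .
\end{equation}
Taking a witness $v$ for $(\tilde\z,\z)$, with $\zeta=z_v$ and $\tau=\delta$, yields
\begin{equation}\label{eq:track}
\|\z-\tilde\z\|^2\le Ce^{-t}/\delta^2 .
\end{equation}
This is the rate for $\z$. Because also $\|d_v\|^2\le2\theta_v$, the inner product in \eqref{eq:rate} is $O(e^{-t})$ for every $v$ and both choices of $\zeta$. So \eqref{eq:rate} gives condition (ii) with $T=\infty$. Lemma~\ref{lem:gain} bounds the gains, and \eqref{eq:speed} then bounds $\dot\z$.

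(c) Suppose that the claim fails. Then there are states $(\z^k,\x^k,\theta^k)$ on trajectories with $\|\z^k-\z^\circ\|>\varepsilon$, $\theta^k\to0$ and, by Lemma~\ref{lem:share}, $\x^k\to\z^\circ$. By \eqref{eq:bdd}, a subsequence of $\z^k$ converges to some $\hat\z\in\z^\circ+U$. Inequality \eqref{eq:key} with $b=x_v^k$ bounds the penalties, so $\hat\z\in Z$. Letting $k\to\infty$ and then $\tau\to0$ in it gives $\ip{F_v(\hat\z)}{\hat z_v-z_v^\circ}\le0$. By \eqref{eq:gne}, $\ip{F_v(\z^\circ)}{\hat z_v-z_v^\circ}\ge0$. Both hold for all $v$, so \eqref{eq:P} forces $\hat\z=\z^\circ$, a contradiction.
\end{proof}

\begin{remark}
The hypotheses of \cite[Thm.~1]{yhe} imply Assumptions~\ref{ass:std}--\ref{ass:P} and make every GNE a KKT point, so all three parts apply in that setting. Small tolerances, as in (c), are admissible near any KKT point, since at such a point \eqref{eq:gap} and Young's inequality give $G_v\le\frac12\theta_v^2\|\nu_v\|^2$. The exponent in (b) is the same for all games. The constant $C$ and the gain bound depend on the game and the initial state, and they may grow rapidly with $N$.
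\end{remark}

\begin{remark}
Unlike the dynamics of \cite{yhe}, Algorithm~\ref{alg} has no initialization rule that selects the v-GNE. No efficient method can select it throughout the present class. Let $M$ be a Lipschitz self-map of $[0,1]^m$. Take two agents with $Z_v=[0,1]^m$, the constraint $z_1=z_2$, and costs $f_1=\ip{z_2-M(z_2)}{z_1}$ and $f_2=0$. Here $U=\{\mathbf 0\}$, so Assumption~\ref{ass:P} holds. The v-GNEs, that is, the solutions of the variational inequality for $F$ on $K$, are the fixed points of $M$. Approximating these needs exponentially many evaluations of $M$ in the worst case \cite{hpv}.
\end{remark}

\subsection{Regularization for $P_0$-Games}
Allowing $s_v=0$ requires an additional assumption, compactness of the local sets, and a vanishing Tikhonov term. This regularization of $P_0$ problems, and the boundedness argument below, follow \cite{fk-reg}. Convergence of the regularized path for algebraic data is an idea from \cite{sg}.

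\begin{theorem}\label{thm:p0}
Consider a $P_0$-game with compact $Z$ that satisfies Assumptions~\ref{ass:std} and~\ref{ass:cq}, and let $\kappa(t)=1/(1+t)$.
\begin{enumerate}
\item[(a)] Every trajectory of Algorithm~\ref{alg} exists for all $t\ge0$ and is bounded. All cluster points of $\z(t)$ are GNEs, and they lie in one fiber.
\item[(b)] Let the $Z_v$ be polytopes, and fix $\theta_v(0)>\frac12\max_Z\|F_v\|^2$. Then the distance from $\z(t)$ to the set of GNEs tends to zero uniformly in $\z(0)\in Z$. If $\z(0)$ is a GNE, then $\z(t)\to\z(0)$. If $F$ is semialgebraic or monotone on fibers, then every trajectory converges to a single GNE.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) We check the two hypotheses of Lemma~\ref{lem:cluster}.

\emph{Boundedness.} We show that $\z$ is bounded uniformly over all trajectories with a given $\theta(0)$. Otherwise there are states $(\z^k,\x^k)$ and a nonempty set $J$ such that $\|z_v^k\|\to\infty$ for $v\in J$, while the other blocks stay bounded. Form $\mathbf y^k$ from $\z^k$ by replacing $z_v^k$ with $x_v^k$ for $v\in J$. Then $\mathbf y^k$ is bounded and $\z^k-\mathbf y^k\in U$. By the $P_0$ property, along a subsequence one $v\in J$ satisfies $\ip{F_v(\z^k)-F_v(\mathbf y^k)}{z_v^k-x_v^k}\ge0$.

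With $R_k=\|z_v^k-x_v^k\|\to\infty$, this gives $\ip{\phi_v}{z_v^k-x_v^k}\ge-CR_k$. For large $k$, \eqref{eq:key} with $b=x_v^k$ then yields
\[
\frac{(R_k-\diam Z_v)^2}{2\theta_v(0)^2}\le CR_k+\frac{\theta_v(0)}{\tau}+\frac\tau2R_k^2 .
\]
This is impossible when $\tau<\theta_v(0)^{-2}$.

\emph{Condition (iii).} Let $L\ge1$ be a Lipschitz constant of $F$ on a product of balls, and put $\gamma=\kappa/(2LN)$. Take $\z$ and $\z+\p$ in this product, with $\mathbf 0\ne\p\in U$, and let $m=\max_v\|p_v\|$. Among the $N$ disjoint intervals $(\gamma^{j+1}m,\gamma^jm]$, $1\le j\le N$, one contains no $\|p_v\|$. For this $j$, obtain $\p'\in U$ from $\p$ by setting all blocks of norm at most $\gamma^jm$ to zero. Then $\|\p-\p'\|\le N\gamma^{j+1}m$.

The $P_0$ property for $(\z,\z+\p')$ gives $v$ with $\|p_v\|>\gamma^jm$ and $\ip{F_v(\z+\p')-F_v(\z)}{p_v}\ge0$. Therefore
\[
\ip{F_v^t(\z+\p)-F_v^t(\z)}{p_v}\ge(\kappa-LN\gamma)\|p_v\|^2\ge\delta(t)\|\p\|^2,\qquad \delta(t):=\frac{\kappa\gamma^{2N}}{2N}.
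\]
Since $\delta(t)$ is a constant times $(1+t)^{-2N-1}$, (iii) holds for every finite $T$.

(b) The constants in Lemma~\ref{lem:share} and in part (a) are uniform in $\z(0)\in Z$. Let $\hat\z(t)$ solve the variational inequality for $F^t$ on the polytope $Z\cap(\x^\infty+U)$. It exists by compactness and is unique by the last display. By polyhedrality there are $\nu_v\in N_{Z_v}(\hat z_v)$ with $F_v^t(\hat\z)+\nu_v\perp U_v$. By Carath\'eodory's theorem, $\nu_v$ can be taken as a nonnegative combination of active constraint normals whose projections on $U_v$ are linearly independent. There are finitely many such families, so $\|\nu_v\|\le C$ uniformly.

The derivation of \eqref{eq:track} is pointwise in $t$. It applies with $F^t$, $\hat\z(t)$ and $\delta(t)$ in place of $F$, $\z^\star$ and $\delta$. Hence, uniformly in $\z(0)$,
\[
\|\z(t)-\hat\z(t)\|\le C(1+t)^{2N+1}e^{-t/2}\to0 .
\]
Take any sequence of initial points and of times tending to infinity. The pairs $(\hat\z,\nu)$ are bounded, and the graph of $N_Z$ is closed. So every cluster point of the corresponding points $\hat\z$ is a KKT point. This proves uniform convergence to the set of GNEs.

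It remains to study $\hat\z(t)$. If $\z(0)$ is a GNE, then $\hat\z\equiv\z(0)$. If $F$ is semialgebraic, then $\hat\z$ is a bounded semialgebraic function of $t$, so it converges. If $F$ is monotone on fibers, then the two variational inequalities give $\ip{\hat\z-\z(0)}{\z^\star-\hat\z}\ge0$ for every GNE $\z^\star$ in $\x^\infty+U$. Apply this to two cluster points of $\hat\z$, in both orders, and add. It follows that they coincide.
\end{proof}

The gains are not claimed to be bounded in Theorem~\ref{thm:p0}. We now show that its hypothesis on $F$ is the right one.

\begin{definition}
A \emph{complete family} for a GNEP is a family of continuous curves $\z(t;\omega)$, indexed by a connected metric space $\Omega$ and continuous in $\omega$ for each $t$, with two properties. The distance from $\z(t;\omega)$ to the set of GNEs tends to zero locally uniformly in $\omega$, and every GNE is the limit of one of the curves.
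\end{definition}

This abstracts the guarantee of \cite{yhe}. Suppose that a continuous semiflow on a connected state space has a stable, globally attractive equilibrium set whose decisions are exactly the GNEs. Then its decision trajectories form a complete family. The definition puts no limit on communication or memory. The obstruction below is topological, like that of \cite{mpps}, and it complements known connectedness results for $P_0$ problems \cite{facchinei98}.

\begin{theorem}\label{thm:sharp}
Fix $A$ and costs $f_v$ as in Assumption~\ref{ass:std}. The following are equivalent.
\begin{enumerate}
\item[(a)] The game is a $P_0$-game.
\item[(b)] A complete family exists for all polytopes $Z_v$, all $\mathbf c$ with $K\neq\emptyset$, and all linear terms added to the costs.
\end{enumerate}
When they hold, Algorithm~\ref{alg} with $\kappa(t)=1/(1+t)$ generates such a family.
\end{theorem}
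\begin{proof}
Assume (a). Linear terms do not change the quantities $s_v$, so Theorem~\ref{thm:p0}(b) applies. Take $\omega=\z(0)\in\Omega=Z$. Continuity in $\omega$ follows from nonexpansiveness of the PDS and from continuous dependence for the equation of $\z-\x$.

Now suppose that (a) fails. Then there are $\z^0\ne\z^1$ with $\p=\z^1-\z^0\in U$ and $s_v<0$ whenever $p_v\ne\mathbf 0$. Take the segments $Z_v=[z_v^0,z_v^1]$ and $\mathbf c=A\z^0$, so that $K=Z$. Add $-\frac12\ip{F_v(\z^0)+F_v(\z^1)}{z_v}$ to $f_v$. The new pseudo-gradient $\tilde F$ satisfies
\[
\ip{\tilde F_v(\z^0)}{p_v}=-\tfrac12s_v>0,\qquad \ip{\tilde F_v(\z^1)}{p_v}=\tfrac12s_v<0\qquad(p_v\ne\mathbf 0).
\]
So $\z^0$ and $\z^1$ are GNEs. The first inequality persists near $\z^0$, where \eqref{eq:gne} therefore forces $z_v=z_v^0$ for all $v$. Thus, for some $\varepsilon>0$, all other GNEs are at distance at least $3\varepsilon$ from $\z^0$.

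Suppose that a complete family exists. Each point of $\Omega$ has a neighborhood and a time $T$ after which all curves from that neighborhood stay within $\varepsilon$ of the GNEs. Such a curve converges to $\z^0$ if $\|\z(T;\omega)-\z^0\|\le\varepsilon$. Otherwise it stays at distance at least $2\varepsilon$ from $\z^0$ for all $t\ge T$. By continuity in $\omega$, the set of indices whose curves converge to $\z^0$ is open and closed. It is nonempty, and it omits an index whose curve converges to $\z^1$. This contradicts connectedness.
\end{proof}

Theorem~\ref{thm:sharp} does not exclude methods for other games that give up some of the GNEs or converge non-uniformly.

\section{Multi-Robot Placement Problem}\label{sec:robots}
In the placement problem of \cite{yhe}, the robots in $N_j$ must have the center of task $j$ as their centroid. Robot $v$ stays within a given range of its anchor $o_v\in\R^2$ and pays
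\[
f_v=\|z_v-o_v\|^2+\rho_v\sum_{j:\,v\in N_j}\ \sum_{u\in N_j}\|z_v-z_u\|^2 ,
\]
with a private weight $\rho_v$. Unequal weights can destroy monotonicity, and with it the stability of the primal--dual dynamics.

To see this, take eight tasks and one hub robot assigned to all of them. Give each task six further robots of its own, and put all anchors and centers at the origin. The hub has weight $0$ and the others have weight $1$. In one coordinate, consider the symmetric states in which the hub is at $a$, all other robots are at $b$, and all shared multipliers equal $\lambda$. While the range constraints are inactive and their multipliers are zero, the dynamics of \cite{yhe} reads
\[
\dot a=-2a-8\lambda,\qquad \dot b=2a-4b-\lambda,\qquad \dot\lambda=a+6b .
\]
The characteristic polynomial is $s^3+6s^2+22s+140$. Since $6\cdot22<140$, two roots lie in the open right half-plane. Arbitrarily small displacements therefore grow until a range constraint is reached, or without bound if there is none. The same holds for a small positive hub weight. This does not contradict \cite{yhe}, whose hypothesis fails here.

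In this problem each $A_v$ is injective, so $U=\{\mathbf 0\}$ and every feasible placement is a GNE. Under Assumption~\ref{ass:cq}, Theorem~\ref{thm:main} gives exponential convergence for all weights, and only line~3 of Algorithm~\ref{alg} is active.

The adaptive gains matter when the tasks leave the robots some freedom. Take three robots $z_v=(a_v,b_v)$ with $Z_v=\R^2$, one task $b_1+b_2+b_3=0$, and costs
\[
f_v=\tfrac12(a_v+3a_{v+1})^2+\tfrac12b_v^2\qquad(\text{indices modulo }3).
\]
Here $U_v$ is the horizontal axis. Suppose that $p_v(p_v+3p_{v+1})\le0$ for all $v$. Then a nonzero $p_v$ forces $p_vp_{v+1}<0$, which is impossible around a cycle of length three. By compactness of the unit sphere, \eqref{eq:P} holds.

In this game the dynamics of \cite{yhe} and the best-response dynamics both give $\dot a_v=-(a_v+3a_{v+1})$. This system has eigenvalues $\frac12\pm\frac{3\sqrt3}{2}i$, so almost every trajectory diverges. In particular, the game is not $P_\Upsilon$. Nor do any positive continuous weights $r_v(\z)$ make $(r_vF_v)_v$ monotone. If they did, comparing small horizontal displacements with the origin would show that $\sum_vr_v(\mathbf 0)a_v^2$ is nonincreasing along the divergent system. Algorithm~\ref{alg} instead gives
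\[
\dot a_v=-\frac{\theta_v\,(a_v+3a_{v+1})}{\theta_v-\frac12(a_v+3a_{v+1})^2},
\]
and by Theorem~\ref{thm:main} it converges exponentially with bounded gains. The theorem applies equally when range constraints satisfying Assumption~\ref{ass:cq} are added.

\section{Conclusion}
Under shared linear equality constraints, strong monotonicity is not needed to reach a GNE by exchanging decisions alone. The uniform $P$ property within fibers suffices for convergence and stability, and it gives an exponential rate when the limit has multipliers. The $P_0$ property is the exact limit for complete families on polytopes. Our analysis is in continuous time and assumes exact observations. Discretization, robustness to noise as the tolerances vanish, and shared inequality constraints in $P$-games remain open.

\end{document}
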